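# Sharp Rank Dependence of Spectral-Norm Smoothness for Spectral Functions in Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Hölder constant of order $s>0$ of a symmetric function on $\mathbb R^r$, in the maximum norm, with that of its spectral function on a simple Euclidean Jordan algebra of rank $r$, in the spectral norm. At an integer order $k$, the constant in question is the Lipschitz constant of the $(k-1)$st derivative. For every integer $k\ge2$ we construct an example in which this constant is multiplied by a factor of order $r$, and we prove a matching upper bound. At every other order the factor is bounded independently of the algebra. All implied constants depend only on the order. As a consequence, global bounds on the derivatives of orders $k-1$ and $k+1$ of a symmetric function give a rank-free bound on the $k$th derivative of its spectral function.

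## 1 Introduction

This paper concerns the size of the derivatives of spectral functions. Our setting is that of Sun and Sun [17], and the algebraic background can be found in Faraut and Korányi [7].

Let $\mathbb A=(\mathbb V,\cdot)$ be a Euclidean Jordan algebra of rank $r$ with $N$ simple factors. Each $x\in\mathbb V$ can be written as $x=\sum_{i=1}^r\lambda_i(x)c_i$, with a Jordan frame $\{c_1,\dots,c_r\}$ and eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. A permutation invariant function $f:\mathbb R^r\to\mathbb R$ is called *symmetric*, and $f\circ\lambda$ is its *spectral function*.

Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^r$, the operator norm on matrices, and the *spectral norm* $\|x\|:=\|\lambda(x)\|$ on $\mathbb V$. Multilinear mappings carry the induced norm. We write each $s>0$ as $s=j+\alpha$, with an integer $j\ge0$ and $0<\alpha\le1$. For a $C^j$ mapping $T$ between normed spaces, put
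$$[T]_s:=\sup_{x\ne y}\frac{\|D^jT(x)-D^jT(y)\|}{\|x-y\|^\alpha}.$$
If $k\ge1$ is an integer and $T$ is $C^k$, then $[T]_k=\sup_x\|D^kT(x)\|$.

Let $\Lambda_s(\mathbb A)$ be the least constant such that, for every symmetric $f\in C^j(\mathbb R^r)$ with $[f]_s<\infty$, the function $f\circ\lambda$ is $C^j$ and
$$[f\circ\lambda]_s\le\Lambda_s(\mathbb A)\,[f]_s .$$
Restriction to the span of a Jordan frame shows that $\Lambda_s(\mathbb A)\ge1$.

Sun and Sun [17] proved that first and second order differentiability pass from $f$ to $f\circ\lambda$, and their Question 5 asks about higher orders. For symmetric matrices of a fixed size, the transfer of Hölder classes is due to Ball [4] and that of $C^k$ to Sylvester [18]; see also [9], and [16] for formulas. Baes [3] treats the transfer of convexity and differentiability in Jordan algebras.

Estimates that are uniform in the size are known for functions built from one scalar variable. Aleksandrov and Peller [1] proved Hölder–Zygmund estimates for Löwner's operator, and Potapov, Skripka, and Sukochev [15] bounded the higher derivatives of trace functions. For nonseparable $f$, the closest work that we know is by Arunachalam and Yao [2]. They bounded the third derivative, in the spectral norm, of one particular spectral function needed in an invariance principle.

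We determine the order of $\Lambda_s(\mathbb A)$ for every $s$ and every $\mathbb A$:
$$1\le\Lambda_s(\mathbb A)\le C_s\qquad\text{if } s\notin\{2,3,\dots\},\tag{1}$$
$$c_k\,(r-N+1)\le\Lambda_k(\mathbb A)\le C_k\,(r-N+1)\qquad\text{if } k\in\{2,3,\dots\}.\tag{2}$$
The positive constants depend only on their subscripts. Thus, in the spectral norm, the transfer of derivatives has no rank-free form at any integer order beyond the first. The loss stays linear in the rank for every fixed $k$, although converting a bound on a $k$-linear form from the Euclidean norm can cost $r^{k/2}$. At fractional orders the dependence on the rank disappears. We know of no earlier version of (1) for $s>2$ or of (2) for $k\ge3$, even for real symmetric matrices.

Section 2 reduces the problem to matrices and introduces two decompositions of a direction. Section 3 proves a rank-free Hölder estimate for equivariant mappings. Section 4 establishes (1) and (2), and Section 5 lists some remaining questions.

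## 2 The Building Blocks

The letter $C$ denotes positive constants that may change from line to line. They depend only on the order ($s$ or $k$) and, in Section 3, on a parameter $\beta$. "Smooth" means $C^\infty$. We fix a smooth even function $\theta:\mathbb R\to[0,1]$ with $\theta(u)=1$ for $|u|\le\frac12$ and $\theta(u)=0$ for $|u|\ge1$.

### 2.1 Hölder Constants

By polarization, the norm of a symmetric $j$-linear mapping $M$ is at most $(j^j/j!)\sup_{\|h\|\le1}\|M[h,\dots,h]\|$. Together with the equivalence of norms on univariate polynomials, this shows that a polynomial $\pi$ of degree at most $j$ on any normed space satisfies
$$\|D^i\pi(x)\|\le C\,t^{-i}\sup_{\|z-x\|\le t}|\pi(z)|,\qquad 0\le i\le j,\ t>0.\tag{3}$$

**Lemma 1** *Let $s=j+\alpha$, and consider real valued functions on a finite-dimensional normed space.*

*(i) If $F$ is smooth and $[\tau\mapsto F(x+\tau h)]_s\le M$ for all $x$ and all unit vectors $h$, then $[F]_s\le CM$.*

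*(ii) If smooth functions $F_n$ with $[F_n]_s\le M$ converge locally uniformly to $F$, then $F$ is $C^j$ and $[F]_s\le M$.*

**Proof.** (i) The Taylor polynomial $\pi_x$ of degree $j$ at $x$ satisfies $|F(z)-\pi_x(z)|\le M\|z-x\|^s$. With $t=\|x-y\|$, the polynomial $\pi_x-\pi_y$ is therefore bounded by $(1+2^s)Mt^s$ on the ball of radius $t$ about $x$. Its $j$th derivative is $D^jF(x)-D^jF(y)$, so (3) gives the claim.

(ii) The same remainder estimate and (3) bound the derivatives of $F_n$ up to order $j$ on compact sets, uniformly in $n$. The Arzelà–Ascoli theorem completes the proof. □

### 2.2 Hyperbolic Polynomials

Let $\mathbb S^r$ be the space of real symmetric $r\times r$ matrices. A homogeneous polynomial $p$ of degree $r$ with $p(e)\ne0$ is *hyperbolic* with respect to $e$ if $t\mapsto p(te-x)$ has only real roots $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ for every $x$. The determinant of a Euclidean Jordan algebra is an example. We use the theorem of Helton and Vinnikov [10] in the form given by Lewis, Parrilo, and Ramana [13].

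**Theorem 2 ([10, 13])** *If $p$ is hyperbolic of degree $r$, then for any $x$ and $h$ there are $X,H\in\mathbb S^r$ such that $\lambda(\sigma x+\tau h)=\lambda(\sigma X+\tau H)$ for all $\sigma,\tau\in\mathbb R$.*

For $x,h\in\mathbb V$, apply this to each simple factor separately. We obtain block diagonal matrices $X,H\in\mathbb S^r$, with one block for each factor, such that
$$(f\circ\lambda)(x+\tau h)=(f\circ\lambda)(X+\tau H),\qquad \|H\|=\|h\|.\tag{4}$$
Each block of $X$ has the eigenvalues of the corresponding component of $x$, and we may take $X$ diagonal.

By Glaeser's theorem [8], a smooth symmetric function is a smooth function of the elementary symmetric polynomials. Evaluated at $\lambda(x)$, these are polynomials in $x$. Hence $f\circ\lambda$ is smooth whenever $f$ is.

Convolution with a radial mollifier preserves symmetry and does not increase $[f]_s$. By Lemma 1(ii), it is therefore enough to prove upper bounds on $\Lambda_s(\mathbb A)$ for smooth $f$.

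### 2.3 Entrywise Operations on Matrices

Fix a partition of $\{1,\dots,r\}$ into blocks. Let $\mathbb M\subseteq\mathbb S^r$ be the space of block diagonal matrices, $\mathcal O$ the group of block diagonal orthogonal matrices, and $\mathbb D\subseteq\mathbb M$ the space of diagonal matrices. We write $[A,B]:=AB-BA$.

Let $X=\operatorname{diag}(x_1,\dots,x_r)$ and $\delta>0$. Relative to $X$, a real matrix $H$ is called

- *$\delta$-near* if $H_{ab}=0$ whenever $|x_a-x_b|\ge\delta$;
- *$\delta$-far* if $H_{ab}=0$ whenever $|x_a-x_b|<\delta$.

Define
$$(P_\delta H)_{ab}:=\theta\Big(\frac{x_a-x_b}{\delta}\Big)H_{ab},\qquad Q_\delta:=P_\delta-P_{\delta/2},\qquad (J_XH)_{ab}:=\frac{H_{ab}}{x_b-x_a},$$
where the last entry is taken to be zero if $x_a=x_b$. Then $P_\delta H$ is $\delta$-near, $H-P_\delta H$ is $\delta/2$-far, and $Q_\delta H$ is both $\delta$-near and $\delta/4$-far. Moreover,
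$$H=P_\delta H+\sum_{m\ge1}Q_{2^m\delta}H,\tag{5}$$
with finitely many nonzero terms. The next lemma uses the Fourier argument of Bhatia, Davis, and McIntosh [6].

**Lemma 3** *There is an absolute constant $C$ such that $\|P_\delta H\|\le C\|H\|$ for every $H$, and*
$$[J_XW,X]=W,\qquad\|J_XW\|\le C\|W\|/\delta$$
*for every $\delta$-far $W$. If $W$ is symmetric, then $J_XW$ is skew-symmetric.*

**Proof.** If $m(u)=\int e^{\mathrm iu\tau}g(\tau)\,d\tau$ with $g\in L^1$, then the matrix with entries $m((x_a-x_b)/\delta)H_{ab}$ equals
$$\int e^{\mathrm i\tau X/\delta}He^{-\mathrm i\tau X/\delta}g(\tau)\,d\tau .$$
Its norm is at most $\|g\|_{L^1}\|H\|$. Such a $g$ exists whenever $m,m'\in L^2$. The choices $m=\theta$ and $m(u)=(1-\theta(u))/u$ give the two bounds. The other assertions are checked entrywise. □

Our second decomposition combines shifted grids, a device familiar from [11], with inclusion–exclusion. Given an integer $q\ge1$, consider the disjoint grids
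$$\Gamma_i:=\delta\big(i+(q+1)\mathbb Z\big),\qquad i=0,\dots,q.$$
For a nonempty $S\subseteq\{0,\dots,q\}$, let $X_S\in\mathbb D$ be obtained by rounding each $x_a$ down to $\bigcup_{i\in S}\Gamma_i$. Let $E_SH$ be obtained from $H$ by setting to zero the entries $(a,b)$ with $(X_S)_{aa}\ne(X_S)_{bb}$. Since $E_S$ takes the block diagonal part with respect to a partition,
$$\|X-X_S\|\le(q+1)\delta,\qquad\|E_SH\|\le\|H\|,\qquad[E_SH,X_S]=0.\tag{6}$$

**Lemma 4** *If $H_1,\dots,H_q\in\mathbb M$ are $\delta$-near and $M$ is a $q$-linear mapping on $\mathbb M$, then*
$$M[H_1,\dots,H_q]=\sum_{S\ne\emptyset}(-1)^{|S|+1}M[E_SH_1,\dots,E_SH_q].$$

**Proof.** By multilinearity, we may assume that each $H_l$ is supported on one pair of positions $(a,b),(b,a)$, where $x_a\le x_b<x_a+\delta$. The interval $(x_a,x_b]$ meets at most one grid. We have $E_SH_l=0$ if it meets a grid indexed by $S$, and $E_SH_l=H_l$ otherwise.

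There are $q$ intervals and $q+1$ grids, so the set $S_0$ of indices of grids that meet none of the intervals is nonempty. The right-hand side is thus $M[H_1,\dots,H_q]$ multiplied by $\sum_{\emptyset\ne S\subseteq S_0}(-1)^{|S|+1}=1$. □

For $q=1$, the lemma writes a $\delta$-near $H\in\mathbb M$ as a signed sum of three matrices $E_SH$, which we call its *pieces at scale $\delta$*. Each piece commutes with its *center* $X_S$, and $\|X-X_S\|\le2\delta$.

All the operations above preserve zero entries. In particular, they preserve block diagonality, nearness, farness, and commutation with any given diagonal matrix.

## 3 Hölder Properties of Equivariant Mappings

The derivatives of a spectral function are tensor valued and equivariant. As in the fixed-size theory [9, 18], we use invariance to express derivatives along orbits by lower order data. The following class is closed under differentiation.

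**Definition 5** *Let $\rho$ be a continuous representation of $\mathcal O$ by linear isometries of a finite-dimensional normed space $\mathbb B$. For $\eta\in\mathbb B$ and block diagonal skew-symmetric $A$, put $A\bullet\eta:=\frac{d}{d\tau}\rho(e^{\tau A})\eta\big|_{\tau=0}$. Suppose that $\|A\bullet\eta\|\le\beta\|A\|\|\eta\|$ always holds. A smooth mapping $T:\mathbb M\to\mathbb B$ is equivariant of type $\beta$ if*
$$T(UXU^T)=\rho(U)T(X),\qquad U\in\mathcal O,\ X\in\mathbb M.$$
*Its restriction to $\mathbb D$ is denoted by $T_{\mathbb D}$.*

A smooth spectral function has type $0$. If $T$ has type $\beta$, then $DT$ has type $\beta+2$ for the representation $(\rho'(U)M)[H]:=\rho(U)M[U^THU]$. Differentiating the equivariance relation gives
$$DT(X)\big[[A,X]\big]=A\bullet T(X).\tag{7}$$

For $Z\in\mathbb D$, let $\mathbb M_Z:=\{K\in\mathbb M:[K,Z]=0\}$. This is the block diagonal space of a finer partition. It contains $\mathbb D$, and its group fixes $Z$.

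Given $s=j+\alpha$, let $R^Z:\mathbb M_Z\to\mathbb B$ be $T$ minus its Taylor polynomial of degree $j$ at $Z$. By uniqueness of Taylor polynomials, $R^Z$ is equivariant of type $\beta$ on $\mathbb M_Z$. If $[T_{\mathbb D}]_s\le1$, then
$$\|D^iR^Z_{\mathbb D}(Y)\|\le\|Y-Z\|^{s-i},\qquad Y\in\mathbb D,\quad0\le i\le j.\tag{8}$$

**Lemma 6** *Let $T$ have type $\beta$, with $[T_{\mathbb D}]_s\le1$. Let $Y,Z\in\mathbb D$ satisfy $\|Y-Z\|\le L\delta$, where $L\ge1$, and let $W\in\mathbb M_Z$ be $\delta$-far relative to $Y$. Then the mapping $\psi(Y'):=DR^Z(Y')[W]$, $Y'\in\mathbb D$, satisfies*
$$\|D^i\psi(Y)\|\le CL^s\delta^{s-1-i}\|W\|,\qquad0\le i\le j.$$

**Proof.** For $Y'$ close to $Y$, the matrix $A(Y'):=J_{Y'}W$ is skew-symmetric, commutes with $Z$, and satisfies $[A(Y'),Y']=W$. Applying (7) to $R^Z$, we get
$$\psi(Y')=A(Y')\bullet R^Z_{\mathbb D}(Y').$$
For $V_1,\dots,V_l\in\mathbb D$, entrywise differentiation gives
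$$D^lA(Y)[V_1,\dots,V_l]=(-1)^l\,l!\,\big[\cdots[J_Y^{\,l+1}W,V_1],\dots,V_l\big].$$
Hence $\|D^lA(Y)\|\le C\delta^{-l-1}\|W\|$ for $l\le j$, by Lemma 3. The assertion follows from (8) and the Leibniz rule. □

**Proposition 7** *Let $s=j+\alpha$ with $j\ge1$ and $0<\alpha<1$. If $T$ has type $\beta$, then $[(DT)_{\mathbb D}]_{s-1}\le C[T_{\mathbb D}]_s$.*

**Proof.** By scaling, assume $[T_{\mathbb D}]_s\le1$. Fix $V_1,\dots,V_{j-1}\in\mathbb D$ of norm at most one. For $X,X'\in\mathbb D$ and $H\in\mathbb M$, put
$$\Delta(X,X')H:=\big(D^jT(X)-D^jT(X')\big)[H,V_1,\dots,V_{j-1}].$$
We must prove that
$$\|\Delta(X,X')H\|\le C\|X-X'\|^\alpha\|H\|.\tag{9}$$
Write $t:=\|X-X'\|$ and assume $t>0$. The entrywise operations below are taken relative to $X$.

*Case 1): $H$ commutes with both $X$ and $X'$.* Every $K\in\mathbb M_X\cap\mathbb M_{X'}$ is diagonalized by an element of $\mathcal O$ that commutes with $X$ and $X'$. Equivariance therefore gives
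$$\big\|\big(D^jT(X)-D^jT(X')\big)[K,\dots,K]\big\|\le t^\alpha\|K\|^j.$$
The space $\mathbb M_X\cap\mathbb M_{X'}$ contains $H$ and all $V_l$, so polarization yields (9).

*Case 2): $H$ commutes with $X'$.* Fix $X$ and $t_0>0$. Let $\mu$ be the least constant for which (9) holds for all $X'\in\mathbb D$ with $\|X-X'\|\le t_0$ and all $H\in\mathbb M_{X'}$. It is finite because $T$ is smooth. Take such $X'$ and $H$ with $\|H\|=1$, and let $0<\varepsilon<\frac12$.

The matrix $W:=H-P_{\varepsilon t}H$ lies in $\mathbb M_{X'}$ and is $\varepsilon t/2$-far. On $\mathbb M_{X'}$ we have $D^jR^{X'}(X)=D^jT(X)-D^jT(X')$. Lemma 6, with $Y=X$, $Z=X'$, $\delta=\varepsilon t/2$, $L=2/\varepsilon$, and $i=j-1$, gives
$$\|\Delta(X,X')W\|\le C\varepsilon^{-s}t^\alpha.$$

Now let $K$ be a piece of $P_{\varepsilon t}H$ at scale $\varepsilon t$, with center $Z$. Then $\|K\|\le C$ and $\|X-Z\|\le2\varepsilon t\le t_0$, and $K$ commutes with both $Z$ and $X'$. The definition of $\mu$ and Case 1 give
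$$\|\Delta(X,X')K\|\le\|\Delta(X,Z)K\|+\|\Delta(Z,X')K\|\le C\mu\varepsilon^\alpha t^\alpha+Ct^\alpha.$$

Adding these estimates, we obtain $\mu\le C\varepsilon^{-s}+C\varepsilon^\alpha\mu$, with $C$ independent of $\varepsilon$, $X$, and $t_0$. Choose $\varepsilon$ so that $C\varepsilon^\alpha\le\frac12$. Then $\mu$ is bounded in terms of $s$ and $\beta$ alone, which proves (9) in this case.

*Case 3): $H$ is arbitrary.* Let $\|H\|=1$ and use (5) with $\delta=8t$. A piece $K$ of $P_{8t}H$ commutes with a center $Z$ that is within $17t$ of both $X$ and $X'$. Since $\Delta(X,X')=\Delta(X,Z)-\Delta(X',Z)$, Case 2 gives $\|\Delta(X,X')K\|\le Ct^\alpha$.

For $m\ge1$, put $\delta_m:=2^{m+3}t$. Let $W$ be a piece of $Q_{\delta_m}H$ at scale $\delta_m$, with center $Z$. Every $Y$ on the segment from $X$ to $X'$ satisfies $\|Y-X\|\le\delta_m/16$. Hence $W$ is $\delta_m/8$-far relative to $Y$, and $\|Y-Z\|\le3\delta_m$. With $\psi$ as in Lemma 6,
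$$\Delta(X,X')W=\big(D^{j-1}\psi(X)-D^{j-1}\psi(X')\big)[V_1,\dots,V_{j-1}].$$
That lemma, applied along the segment with $i=j$ and $L=24$, bounds the norm of this vector by $Ct\delta_m^{\alpha-1}$. Since $\alpha<1$, the sum over $m$ is at most $Ct^\alpha$. This proves (9). □

It remains to compare the values of $T$ at matrices that do not commute.

**Proposition 8** *Let $0<\alpha<1$. If $T$ has type $\beta$, then $[T]_\alpha\le C[T_{\mathbb D}]_\alpha$.*

**Proof.** Assume $[T_{\mathbb D}]_\alpha\le1$. Simultaneous diagonalization gives
$$\|T(Y)-T(Y')\|\le\|Y-Y'\|^\alpha\qquad\text{if }Y,Y'\in\mathbb M\text{ commute}.\tag{10}$$
Given $X,X'\in\mathbb M$ with $t:=\|X-X'\|>0$, we shall construct $X_1,X_1'\in\mathbb M$ such that
$$\|X_1-X_1'\|\le\frac t2,\qquad\|X_1'-X'\|\le Ct,\qquad\|T(X_1)-T(X)\|+\|T(X_1')-T(X')\|\le Ct^\alpha.\tag{11}$$
This suffices. Iteration produces two sequences with a common limit, and continuity of $T$ gives $\|T(X)-T(X')\|\le C\sum_{n\ge0}(2^{-n}t)^\alpha$.

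We may assume that $X$ is diagonal. Let $\delta:=Lt$, where the absolute constant $L\ge1$ is chosen below. Fix a smooth $\phi:\mathbb R\to\mathbb R$ that vanishes on $[-1,1]$ and satisfies $\phi(u+4)=\phi(u)+4$. Let $\Phi$ be Löwner's operator on $\mathbb M$ of the function $u\mapsto\delta\phi(u/\delta)$; that is, $\Phi$ applies this function to the eigenvalues.

The Fourier coefficients of the periodic function $\phi(u)-u$ decrease rapidly. By Duhamel's formula, the $l$th derivative of $Y\mapsto e^{\mathrm i\tau Y}$ has norm at most $|\tau|^l$. Consequently,
$$\|\Phi(Y)-Y\|\le C\delta,\qquad\|D\Phi(Y)\|\le C,\qquad\|D^2\Phi(Y)\|\le C/\delta.$$

Put $K:=X'-X$, and define
$$A:=J_X(K-P_\delta K),\qquad B:=D\Phi(X)[P_\delta K],$$
$$X_1:=e^A\big(\Phi(X)+B\big)e^{-A},\qquad X_1':=\Phi(X').$$
We have $\|A\|\le Ct/\delta$ and $\|B\|\le Ct$. By (7) for $\Phi$, the matrix $[A,\Phi(X)]$ equals $D\Phi(X)[K-P_\delta K]$, so its norm is also at most $Ct$.

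Taylor's formula shows that $X_1'$ is within $Ct^2/\delta$ of $\Phi(X)+B+[A,\Phi(X)]$. The distance from $X_1$ to the same matrix is at most
$$\tfrac12\big\|[A,[A,\Phi(X)]]\big\|+\|[A,B]\|\le Ct^2/\delta.$$
These constants are absolute, so we can fix $L$ such that $\|X_1-X_1'\|\le t/2$. The matrix $X_1'$ commutes with $X'$ and is within $C\delta$ of it. In view of (10), only $T(X_1)-T(X)$ remains to be estimated.

Obtain $Z\in\mathbb D$ by rounding the entries of $X$ down to $4\delta\mathbb Z$. The derivative $D\Phi(X)$ multiplies the entry $(a,b)$ by the divided difference of $\delta\phi(\cdot/\delta)$ at $x_a,x_b$ [17, Theorem 13]. Suppose that $Z_{aa}\ne Z_{bb}$ and $|x_a-x_b|<\delta$. Then $x_a$ and $x_b$ lie within $\delta$ of the same point of $4\delta\mathbb Z$, so this divided difference is zero. Thus $B$ commutes with $Z$.

Both $X$ and $\Phi(X)+B$ therefore commute with $Z$, and both are within $C\delta$ of it. Two applications of (10), followed by equivariance, give
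$$\|T(X_1)-T(X)\|\le C\delta^\alpha+\|\rho(e^A)T(X)-T(X)\|\le C\delta^\alpha+\|A\bullet T(X)\|.$$

By (5), $A$ is a signed sum of matrices $J_XW$, where $m\ge1$ and $W$ is one of the three pieces of $Q_{2^m\delta}K$. If $Z'$ is the center of $W$, then $J_XW$ commutes with $Z'$, so $(J_XW)\bullet T(Z')=0$ by (7). It follows that
$$\|(J_XW)\bullet T(X)\|\le\beta\|J_XW\|\,\|T(X)-T(Z')\|\le Ct(2^m\delta)^{\alpha-1}.$$
Summing over $m$ gives $\|A\bullet T(X)\|\le Ct^\alpha$. This proves (11). □

**Theorem 9** *Let $s>0$ be a noninteger. Every equivariant mapping $T$ of type $\beta$ satisfies $[T]_s\le C[T_{\mathbb D}]_s$, where $C$ depends only on $s$ and $\beta$.*

**Proof.** We use induction on the integer part of $s$, for all $\beta$ simultaneously. Proposition 8 covers $s<1$. For $s>1$, the induction hypothesis for $DT$ and Proposition 7 give
$$[T]_s=[DT]_{s-1}\le C[(DT)_{\mathbb D}]_{s-1}\le C[T_{\mathbb D}]_s.\qquad\square$$

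**Remark 10** *For Löwner's operator of a smooth $\phi$, we have $[T_{\mathbb D}]_s=[\phi]_s$, and Theorem 9 gives the noninteger matrix case of the estimates of Aleksandrov and Peller [1]. Their proof decomposes the univariate function $\phi$ dyadically. Ours decomposes the direction instead, and so needs no smoothing of a function of $r$ variables with rank-free error bounds. The absorption in Case 2 is a standard device of elliptic regularity theory.*

## 4 Differential Bounds for Spectral Functions

We begin with (1).

**Theorem 11** *If $s>0$ and $s\notin\{2,3,\dots\}$, then $\Lambda_s(\mathbb A)\le C_s$ for every Euclidean Jordan algebra $\mathbb A$.*

**Proof.** Theorem 2 and Weyl's inequality give $\|\lambda(x)-\lambda(y)\|\le\|x-y\|$, which settles $s=1$. Let $s$ be a noninteger and $f$ smooth. By Theorem 9, the spectral function of $f$ on $\mathbb S^r$ has Hölder constant at most $C[f]_s$. By (4), the same bound holds along every line in $\mathbb V$ traversed at unit speed. Lemma 1(i) completes the proof. □

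**Corollary 12** *Let $k\ge2$ be an integer and $M,L>0$. Suppose that $f\in C^{k+1}(\mathbb R^r)$ is symmetric and that $\|D^if\|\le ML^i$ on $\mathbb R^r$ for $i=k-1$ and $i=k+1$. Then $\|D^k(f\circ\lambda)\|\le C_kML^k$ on $\mathbb V$.*

**Proof.** Rescale so that $M=L=1$. Taylor's formula for $D^{k-1}f$ gives $\|D^kf\|\le\frac52$, so $[f]_{k-1/2}$ and $[f]_{k+1/2}$ are at most $C$. By Theorem 11, the same is true of $F:=f\circ\lambda$. For $\|h\|\le1$,
$$\|D^kF(x)[h,\cdot\,]\|\le\|D^{k-1}F(x+h)-D^{k-1}F(x)\|+[F]_{k+1/2}\le C.\qquad\square$$

**Remark 13** *Let $\Psi$ be the standard normal distribution function, and let $f(y):=\prod_a\Psi(-y_a/\varepsilon)$, where $r\ge2$ and $\varepsilon>0$. By Bentkus [5] (see also [14]), the absolute values of the partial derivatives of $f$ of order $i$ sum to at most $C_i(\sqrt{\log r}/\varepsilon)^i$. Corollary 12 gives*
$$\|D^k(f\circ\lambda)(x)\|\le C_k\big(\sqrt{\log r}/\varepsilon\big)^k\qquad\text{for all }x\in\mathbb V,\ k\ge2.$$
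*The third derivative of this mollifier on symmetric matrices was estimated in [2] through the individual terms of Sendov's formula.*

We turn to the integer orders. The next lemma shows that a single scale causes no loss.

**Lemma 14** *Let $k\ge2$, let $f$ be smooth and symmetric with $[f]_k\le1$, and let $F:=f\circ\lambda$ on $\mathbb M$. If $X,Z\in\mathbb D$ and $\|X-Z\|\le\delta$, then the restriction of $D^{k-1}F(X)-D^{k-1}F(Z)$ to $\mathbb M_Z$ has norm at most $C\delta$.*

**Proof.** Let $R^Z$ be the remainder of $F$ for $s=k$, so that $j=k-1$. Estimate (8) holds, and it extends to $i=k$ because $[f]_k\le1$. Let $\Phi$ now be Löwner's operator of $u\mapsto u\,\theta(u/4)$. It is smooth by Fourier inversion. Define
$$T(Y):=\delta^{-k}R^Z\big(Z+\delta\Phi(Y)\big),\qquad Y\in\mathbb M_Z.$$
This mapping has type $0$ on $\mathbb M_Z$.

On $\mathbb D$, the mapping $\Phi$ acts coordinatewise, so it and its derivatives are bounded independently of $r$. By (8) and the chain rule, $\|D^iT_{\mathbb D}\|\le C$ for $i\le k$. Hence $[T_{\mathbb D}]_{k-1/2}\le C$, and Theorem 9 gives $[T]_{k-1/2}\le C$.

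Finally, $\Phi(Y)=Y$ for $\|Y\|<2$. With $Y:=(X-Z)/\delta$, we therefore have, on $\mathbb M_Z$,
$$D^{k-1}F(X)-D^{k-1}F(Z)=\delta\big(D^{k-1}T(Y)-D^{k-1}T(0)\big).$$
The right-hand side has norm at most $C\delta$. □

A *gap* of $x\in\mathbb V$ is a positive difference of two eigenvalues of the same simple component of $x$. Let $\nu(x)$ be the number of integers $m$ for which $[2^m,2^{m+1})$ contains a gap.

**Theorem 15** *Let $k\ge2$ be an integer. For every smooth symmetric $f$ and every $x\in\mathbb V$,*
$$\|D^k(f\circ\lambda)(x)\|\le C_k\big(1+\nu(x)\big)[f]_k,\qquad\nu(x)\le2(r-N).$$
*In particular, the upper bound in (2) holds.*

**Proof.** Assume $[f]_k\le1$. By (4) and polarization, it suffices to bound $D^kF(X)[H,\dots,H]$. Here $F=f\circ\lambda$ on $\mathbb M$, the blocks correspond to the simple factors, $X\in\mathbb D$ represents $x$, and $H\in\mathbb M$ has norm at most one.

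Put $H_m:=P_{2^m}H$ for $m\in\mathbb Z$. For large $m$ we have $H_m=H$. For very negative $m$, the matrix $H_m$ commutes with $X$, so $|D^kF(X)[H_m,\dots,H_m]|\le C$ by simultaneous diagonalization. The difference $W_m:=H_m-H_{m-1}$ vanishes unless a gap lies in $[2^{m-2},2^m)$. Thus it is nonzero for at most $2\nu(x)$ integers $m$.

Fix such an $m$, and put $\delta:=2^m$ and $K_\tau:=H_{m-1}+\tau W_m$. Then
$$D^kF(X)[H_m,\dots,H_m]-D^kF(X)[H_{m-1},\dots,H_{m-1}]=k\int_0^1D^kF(X)[W_m,K_\tau,\dots,K_\tau]\,d\tau.$$
We claim that the integrand is bounded by $C$. All its arguments are $\delta$-near. By Lemma 4 with $q=k$, it is enough to bound $D^kF(X)[W,K,\dots,K]$, where $W:=E_SW_m$ and $K:=E_SK_\tau$.

Let $Z:=X_S$ and $A:=J_XW$. Both $A$ and $K$ commute with $Z$. Since $W$ is $\delta/4$-far, Lemma 3 and (6) give
$$\|A\|\le C/\delta,\qquad\|K\|\le C,\qquad\|X-Z\|\le(k+1)\delta.$$
The quantity $D^{k-1}F(Y)[K,\dots,K]$ is unchanged when $Y$ and $K$ are both conjugated by $e^{\sigma A}$. Differentiation at $\sigma=0$ gives
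$$D^kF(Y)\big[[A,Y],K,\dots,K\big]=-(k-1)D^{k-1}F(Y)\big[[A,K],K,\dots,K\big].$$
The left-hand side vanishes for $Y=Z$. Subtracting this case from the case $Y=X$, we get
$$D^kF(X)[W,K,\dots,K]=-(k-1)\big(D^{k-1}F(X)-D^{k-1}F(Z)\big)\big[[A,K],K,\dots,K\big].$$
All arguments on the right lie in $\mathbb M_Z$, so Lemma 14 bounds this by $C\delta\|A\|\le C$. This proves the claim, and summation over $m$ proves the first assertion.

To count the scales, consider a simple component of rank $r'$. Arrange the differences of its consecutive eigenvalues as $d_1\le\dots\le d_{r'-1}$. Put $\gamma_0:=0$ and $\gamma_i:=d_1+\dots+d_i$. Every gap $g$ of this component is the sum of a subfamily of the $d_l$. Choose $i$ with $\gamma_{i-1}<g\le\gamma_i$. The subfamily must contain an index $l\ge i$, so $g\ge d_i$ and $2g>\gamma_i$.

Thus the gaps lie in the $r'-1$ intervals $(\gamma_i/2,\gamma_i]$, each of which meets at most two intervals $[2^m,2^{m+1})$. Summing over the components gives $\nu(x)\le2(r-N)$. □

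The final theorem shows that this count cannot be improved in order. Its function is a sum of terms at different scales. At any point of $\mathbb R^r$ at most one term has a nonzero $k$th derivative, but all terms contribute to the $k$th derivative of the spectral function at one point.

**Theorem 16** *Let $k\ge2$ be an integer and suppose that $N<r$. There are a smooth, compactly supported, symmetric $f:\mathbb R^r\to\mathbb R$ and a point $x\in\mathbb V$ such that*
$$\sup_y\|D^if(y)\|\le1\quad(0\le i\le k),\qquad\|D^k(f\circ\lambda)(x)\|\ge c_k(r-N).$$
*Together with $\Lambda_k(\mathbb A)\ge1$, this gives the lower bound in (2) for every $\mathbb A$.*

**Proof.** Let $r_1,\dots,r_N$ be the ranks of the simple factors, and put $n:=\sum_i\lfloor r_i/2\rfloor\ge(r-N)/2$. We use the following consequence of the product rule: for positive widths $d_l$, any number of factors, and $0\le i\le k$,
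$$\Big\|D^i\prod_l\theta(y_l/d_l)\Big\|\le C\Big(\sum_l\frac1{d_l}\Big)^i.\tag{12}$$
Indeed, the partial derivative with indices $l_1,\dots,l_i$ is at most $C/(d_{l_1}\cdots d_{l_i})$ in absolute value.

*Step 1: a function with $n$ scales.* For $1\le l\le m\le n$, put $u_m:=8^{-m}$ and $d_{ml}:=2^{-2m-l-1}$. Then
$$d_{ml}\le\frac{u_l}2,\qquad\sum_{l\le m}\frac1{d_{ml}}\le\frac4{u_m},\qquad d_{m'l}\le\frac{d_{ml}}4\quad(m'>m).$$
For $(v,w)\in\mathbb R^n\times\mathbb R$, define
$$g_m(v,w):=u_m\big(|v_m|-u_m\big)\,w^{k-2}\,\theta\Big(\frac w{u_m}\Big)\prod_{l=1}^m\theta\Big(\frac{|v_l|-u_l}{d_{ml}}\Big),\qquad g:=\sum_{m=1}^ng_m,$$
where $w^0:=1$. The function $g_m$ is even in each $v_l$ and is supported in
$$\Omega_m:=\big\{(v,w):|w|\le u_m,\ \ \big||v_l|-u_l\big|\le d_{ml}\text{ for }l\le m\big\}.$$
On $\Omega_m$ the variables $v_1,\dots,v_m$ do not vanish, so $g_m$ is smooth. By (12),
$$\|D^ig_m\|\le Cu_m^{k-i},\qquad0\le i\le k.$$
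For $i<k$, summing gives $\|D^ig\|\le C$.

If $m'>m$, then all cutoff factors of $g_m$ equal one on a neighborhood of $\Omega_{m'}$. There $g_m$ is locally a polynomial of degree $k-1$, so $D^kg_m=0$ on $\Omega_{m'}$. At each point, therefore, at most one $D^kg_m$ is nonzero. Hence $\|D^kg\|\le C$ as well. Near the point $(u_1,\dots,u_n,0)$ we have
$$g(v,w)=w^{k-2}\sum_{m=1}^nu_m(v_m-u_m).\tag{13}$$

*Step 2: symmetrization.* Define $z\in\mathbb R^r$ by $z_{2m-1}=z_{2m}:=3rm$ for $m\le n$, and $z_a:=-3ra$ for $a>2n$. For $y\in\mathbb R^r$, set
$$v_m(y):=\frac{y_{2m-1}-y_{2m}}2,\qquad w(y):=\frac{y_1+y_2}2-z_1,$$
$$f_0(y):=g\big(v(y),w(y)\big)\prod_{a=1}^r\theta\Big(\frac{y_a-z_a}r\Big).$$
By Step 1 and (12), $\|D^if_0\|\le C$ for $i\le k$.

The function $f_0$ is supported in the ball of radius $r$ about $z$. It is invariant under the $2^n$ permutations that fix $z$. Distinct permutations of $z$ are at distance at least $3r$ from one another, so the corresponding balls are disjoint. Summing over all permutation matrices $\Pi$, we obtain a symmetric function
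$$f(y):=2^{-n}\sum_\Pi f_0(\Pi y).$$
It equals $f_0$ on the ball about $z$ and satisfies $\|D^if\|\le C$ for $i\le k$.

*Step 3: the point and the direction.* Choose a Jordan frame $\{c_1,\dots,c_r\}$ such that $c_{2m-1}$ and $c_{2m}$ belong to the same simple factor for each $m\le n$. Put
$$e_m:=c_{2m-1}+c_{2m},\qquad p_m:=c_{2m-1}-c_{2m}.$$
The Peirce space $\mathbb V_{2m-1,2m}$ is nonzero, and each of its elements $q$ satisfies $q^2=\frac12\operatorname{tr}(q^2)e_m$ [7, Sections IV.1 and IV.2]. Choose $q_m$ in this space with $q_m^2=e_m$.

We have $p_m^2=e_m$ and $p_m\cdot q_m=0$. For $\sigma^2+\tau^2=1$, the elements $\frac12(e_m\pm(\sigma p_m+\tau q_m))$ are therefore orthogonal idempotents of trace one with sum $e_m$. Elements with different indices $m$ have product zero. Thus one such pair for each $m$, together with $c_{2n+1},\dots,c_r$, forms a Jordan frame.

Let
$$x:=\sum_{a=1}^rz_ac_a+\sum_{m=1}^nu_mp_m,\qquad h:=e_1+\sum_{m=1}^nq_m.$$
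Then $\|h\|=2$. The eigenvalues of $x+\tau h$ are
$$z_1+\tau\pm\sqrt{u_1^2+\tau^2},\qquad z_{2m}\pm\sqrt{u_m^2+\tau^2}\quad(2\le m\le n),\qquad z_a\quad(a>2n).$$
For small $\tau$, (13) gives
$$(f\circ\lambda)(x+\tau h)=\tau^{k-2}\sum_{m=1}^nu_m\Big(\sqrt{u_m^2+\tau^2}-u_m\Big)=\frac n2\,\tau^k+O(\tau^{k+2}).$$
Hence $\|D^k(f\circ\lambda)(x)\|\ge k!\,n/2^{k+1}$. Dividing $f$ by a constant that depends only on $k$ completes the proof. □

**Remark 17** *The example has to be nonseparable. If $f(y)=\sum_a\phi(y_a)$, then $[f]_k=r\sup|\phi^{(k)}|$, and the trace estimate of [15] bounds the $k$th derivative of the spectral function on $\mathbb S^r$ by a constant multiple of this number. For $k\ge3$, convexity does not prevent the loss. Adding a large multiple of $\sum_ay_a^2$ makes our example strongly convex and changes neither $D^kf$ nor $D^k(f\circ\lambda)$.*

**Remark 18** *Theorem 11, Corollary 12, and Theorem 15 (with $N=1$) also hold for every hyperbolic polynomial of degree $r$ that is complete, meaning that $\lambda(x)=0$ only for $x=0$. Indeed, Theorem 2 shows that $\|\lambda(\cdot)\|$ is then a norm, and the proofs use the algebra only through Section 2.2.*

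## 5 Conclusions

In the spectral norm, passing from a symmetric function to its spectral function costs, in the worst case, a factor of order $r-N+1$ at each integer order $k\ge2$ and a bounded factor at every other order. The first derivative, whose formula goes back to Lewis [12], is thus the only integer order at which the transfer is free of the rank. Two questions are left open here.

**Question 1.** What is the loss at order $k\ge3$ in a simple algebra when both norms are replaced by their $\ell_p$ versions, $2<p<\infty$? The function of Theorem 16, with the direction $e_1+n^{-1/p}\sum_mq_m$, gives the lower bound $c_kr^{1-2/p}$. Our upper bound does not extend directly, because rounding all eigenvalues is not a small perturbation in $\ell_p$.

**Question 2.** How fast does $\sup_{\mathbb A}\Lambda_s(\mathbb A)$ grow as $s$ approaches an integer $k\ge3$?
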